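# Half a Point per Color: A Conditional Sharp Threshold for Approximating Group Fair k-Center

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation algorithms for Group Fair k-Center (GF-k-CEN) with general proportion bounds usually let every cluster differ from a fractional fair cluster by one point of each color. We determine how far this violation can be reduced. For n points with m disjoint colors, in any metric and with any bounds, we give a deterministic polynomial-time O(ε⁻³ log m log n)-approximation with violation 1/2 + ε. For every fixed violation below 1/2, the problem is essentially inapproximable, even on the real line. It has no polynomial-time n^{1−ε}-approximation unless NP ⊆ DTIME(N^{O(log log N)}), and no o(k)-approximation in time f(k)n^{O(1)} unless the Exponential Time Hypothesis fails. Both lower bounds allow m to grow. They also hold when violation is measured against the quotas at a cluster's actual size. For that measure we achieve 1/2 + ε + β_max, provided that one color is unconstrained and the upper bounds of the others are at most β_max and sum to at most 1 − ε.

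## 1 Introduction

The k-center problem asks for k centers that minimize the largest distance from a point to its center. In GF-k-CEN, every point also has one of m colors, and the share of color h in each cluster must lie in a given interval [α_h, β_h]. These constraints keep a demographic group from being over- or under-represented in any cluster.

[Chierichetti *et al.*, 2017] introduced the model for two colors, and [Bercea *et al.*, 2019] and [Bera *et al.*, 2019] extended it to general intervals. Their algorithms for general intervals relax fairness. The 3-approximation of [Bercea *et al.*, 2019] returns clusters that are within one point per color of a fractional fair cluster. The 4-approximation of [Bera *et al.*, 2019] misses each quota by at most three points. [Goyal and Jaiswal, 2023] obtained ratio 2 without violation, in Fixed-Parameter Tractable (FPT) time with both k and m as parameters. Most recently, [Wu *et al.*, 2026] gave a (1 + ε)-approximation in doubling metrics with k as the only parameter, again with violation one.

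This leaves a basic question. When the number of colors is unbounded, how much violation does a good approximation need? The value one comes from flow rounding, which may move each count up or down to an adjacent integer. Rounding to the nearest integer would give one half, but it does not preserve the number of points of each color. In the other direction, the natural linear program has integrality gap Ω(n) [Bercea *et al.*, 2019], yet the published hardness factors that we know of are constants. They are 3 for assignment to fixed centers [Bercea *et al.*, 2019] and 2 for FPT algorithms in general metrics [Goyal and Jaiswal, 2023].

### 1.1 Our Contributions

We show that the approximability changes at half a point per color. A cluster has *violation* at most λ if each of its color counts is within λ of the corresponding count of one fractional fair cluster. It has *quota violation* at most λ if it misses no quota by more than λ. Section 2 gives the formal definitions. Ratios always refer to the best solution without violation.

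| Violation | Approximation | Time | Space | Reference |
|---|---|---|---|---|
| 1 | 3 | Polynomial | Any metric | [Bercea *et al.*, 2019] |
| 1 | 1 + ε | FPT(k) | Doubling | [Wu *et al.*, 2026] |
| 1/2 + ε | O(ε⁻³ log m log n) | Polynomial | Any metric | Theorem 1 |
| Below 1/2 | No n^{1−ε} | Polynomial | Line | Theorem 2(a) |
| Below 1/2 | No o(k) | FPT(k) | Line | Theorem 2(b) |

Table 1: GF-k-CEN with unboundedly many colors. The last two rows are conditional.

**Theorem 1.** *For 0 < ε < 1/2, GF-k-CEN in any metric has a deterministic O(ε⁻³ log m log n)-approximation algorithm with violation 1/2 + ε. Its running time is polynomial in the input size and 1/ε.*

**Theorem 2.** *Fix 0 ≤ λ < 1/2 and 0 < ε < 1. Consider algorithms with violation λ, or with quota violation λ, for GF-k-CEN on the real line, where m is part of the input.*

*(a) None has ratio n^{1−ε} and polynomial running time, unless NP ⊆ DTIME(N^{O(log log N)}).*

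*(b) None has ratio o(k) and running time f(k)n^{O(1)}, unless the Exponential Time Hypothesis (ETH) fails.*

*Both statements hold even if the algorithm may open any number of centers. They also hold for the k-median objective, and with squared ratios for k-means.*

Part (b) is tight, because ratio O(k) needs no violation. Guess the optimal cost and join all pairs of points at most that far apart. The components are unions of optimal clusters, so they are fair, and their diameters are O(k) times the optimum.

For quota violation, our upper bound needs an assumption. Call a color *free* if its bounds are 0 and 1.

**Theorem 3.** *Suppose that one color is free, and that the upper bounds of the other colors are at most β_max and sum to at most 1 − ε. Then quota violation 1/2 + ε + β_max can be achieved with the ratio and running time of Theorem 1.*

The instances behind Theorem 2 have a free color, and the sum of their other upper bounds tends to zero. So for many small protected groups within an unconstrained population, one half is the threshold under both measures.

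### 1.2 Other Related Work

If every cluster must reproduce the population shares exactly, there is a 5-approximation without violation [Bercea *et al.*, 2019]. For fair k-median with general intervals, violation can be avoided with ratio 3 + ε in FPT(k, m) time [Bandyapadhyay *et al.*, 2021], and with ratio O(log k) in time n^{O(m)} [Dai *et al.*, 2022]. [Kar *et al.*, 2026] gave a subexponential parameterized scheme with multiplicative violation, for fixed Euclidean dimension and fixed m. The hardness results of [Gadekar and Thejaswi, 2025] and [Thejaswi, 2026] concern a different model, which constrains the colors of the centers.

## 2 Preliminaries

Let C be a set of n points in a metric space, partitioned into m ≥ 2 colors C_1, …, C_m. For X ⊆ C, let χ(X) be its vector of color counts. For a vector z and an index set H, write z(H) = Σ_{h∈H} z_h, and let |z| be the sum of all entries. Given rational bounds 0 ≤ α_h ≤ β_h ≤ 1, a real vector z ≥ 0 is *fair* if

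α_h|z| ≤ z_h ≤ β_h|z| for all h.

Sums and nonnegative multiples of fair vectors are fair. A set X is fair if χ(X) is.

**Definition 1** (the GF-k-CEN problem). *Choose at most k centers in C and assign each point to a center so that every cluster is fair. The cost, to be minimized, is the largest distance from a point to its center.*

We assume that the instance is feasible, and denote its optimal cost by τ_f.

**Definition 2** (violation). *A cluster X has violation at most λ if ‖χ(X) − z‖_∞ ≤ λ for some fair vector z. It has quota violation at most λ if α_h|X| − λ ≤ |X ∩ C_h| ≤ β_h|X| + λ for all h. A clustering has either property if all its clusters do.*

For λ = 1, the first notion is how [Bercea *et al.*, 2019] describe essential fairness in their introduction. Their formal definition also rounds the cluster size, and takes all vectors z from one fractional solution. Theorem 2 still holds under these extra requirements, but Theorem 1 does not provide them. The second notion is that of [Bera *et al.*, 2019].

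We use the following standard consequence of flow integrality. It also underlies the rounding in [Bercea *et al.*, 2019].

**Lemma 1.** *Take a nonnegative rational matrix with integer row sums and, for each column, a laminar family of sets of its entries. In polynomial time, the entries can be rounded up or down so that all row sums are preserved and the sum over each given set is also rounded up or down.*

## 3 An Overview of Our Methods

Both results come from a window of radius λ around a real number. If λ = 1/2 + ε and the fractional part of the number is uniformly random, then the largest integer in the window exceeds the number by ε on average. The smallest falls short by the same amount. So if we cut a large fair vector into O(ε⁻² log m) pieces of well-chosen sizes, the pieces can absorb a few surplus or missing points of every plentiful color at once. This repairs the error of flow rounding.

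A color that is scarce and has a tight upper bound cannot be repaired in this way. We therefore divide a fractional solution into regions in which such colors need no rounding.

If λ < 1/2, the window can miss all integers, so a color with a narrow interval forbids certain cluster sizes. With many such colors, we force the size of each cluster to encode a bit vector. Other colors count the carries that arise when chosen bits are added. Since every point must be assigned, the total numbers of carries are prescribed, and meeting these totals is hard.

## 4 Approximation Algorithms above One Half

We may take ε to be rational. Throughout this section, let

λ = 1/2 + ε, T = ⌈32ε⁻² ln(2m)⌉, K = ⌈8T/ε⌉, R = 64K, J = ⌊log₂ n⌋ + 1.

Note that K ≥ 16T.

### 4.1 Dividing a Fractional Solution into Regions

For a radius τ, a *configuration* is a nonempty fair set contained in a ball of radius τ around a point of C. Consider the configuration linear program

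Σ_{X∋p} y_X = 1 for all p ∈ C, Σ_X y_X ≤ k, y ≥ 0. (1)

Separation for its dual asks for a configuration of maximum weight. For a fixed ball and size s, this means choosing s points, with between ⌈α_h s⌉ and ⌊β_h s⌋ of each color h, which is a min-cost flow problem. The ellipsoid method therefore finds a solution of polynomial support whenever one exists [Grötschel *et al.*, 1988]. Let τ be the smallest pairwise distance, possibly zero, for which (1) is feasible. Then τ ≤ τ_f.

From now on, we consider only configurations with y_X > 0. The *level* of X is ⌊log₂|X|⌋, so there are at most J levels. The level ℓ(p) of a point is the lowest level of a configuration containing it. A family 𝒢 of configurations has *mass* y(𝒢) = Σ_{X∈𝒢} y_X. It *covers* p to the extent Σ_{X∈𝒢, X∋p} y_X. Let Δ = 10RJτ.

**Lemma 2.** *In polynomial time, the configurations can be partitioned into regions, each spanning a point set of diameter at most 10Δ. Every region is of one of two types.*

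1. *It is isolated, meaning that it covers every point to the extent 0 or 1.*
2. *It contains a reservoir ℛ, which is a family of mass at least R whose configurations all have the same level j. Every point that the region covers to an extent strictly between 0 and 1 has level at most j.*

*Proof.* Let Γ(p) be the set of points reachable from p by steps of length at most 2τ, using only points of level at least ℓ(p). Call p *closed* if Γ(p) has diameter at most Δ, and *open* otherwise. Link two configurations if they share a closed point, and call the connected components *blocks*. We claim that

(i) every block spans diameter at most 2Δ;

(ii) an open point of a block has level at most that of every configuration in the block.

A block without closed points is a single configuration, and both claims are immediate. Otherwise, let p be a closed point of lowest level in the block. All closed points of the block lie in Γ(p). Each configuration of the block contains one of them, so it has level at least ℓ(p) and lies within 2τ of Γ(p). This proves (i). If a point q of the block has ℓ(q) ≥ ℓ(p), then q ∈ Γ(p) and Γ(q) ⊆ Γ(p), so q is closed. This proves (ii).

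Now let p be open. Then τ > 0, and Γ(p) contains a point farther than 5RJτ from p. Hence, for each i = 0, …, RJ − 1, it contains a point whose distance from p lies in [5iτ, (5i + 2)τ]. No configuration contains two of these points. The configurations containing them thus have total mass RJ. They all have level at least ℓ(p) and lie within Δ/2 of p. Those of some single level j(p) ≥ ℓ(p) form a family ℛ(p) of mass at least R.

We next use a greedy selection by priority, as in [Plesník, 1987]. Scan the open points in nonincreasing order of j(p), and select p if it is farther than 3Δ from all points selected earlier. Each selected point p starts a region with reservoir ℛ(p). Blocks are assigned as follows.

- A block containing a configuration of ℛ(p), with p selected, joins the region of p. This p is unique by (i). The open points of the block have level at most j(p) by (ii).
- In any other block with an open point, let q be an open point of highest level. Some selected p within 3Δ of q has j(p) ≥ j(q) ≥ ℓ(q). The block joins the region of p.
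- A block without open points forms its own region.

All configurations containing a given closed point lie in one block. Thus a block without open points is isolated, and only open points can be partly covered by a region. Finally, the region of a selected point lies within 5Δ of that point. □

For a region 𝒢, let G = Σ_{X∈𝒢} y_X χ(X). If the region has a reservoir ℛ of level j, we classify the colors as follows.

- A color is *heavy* if the configurations of ℛ containing it have mass at least 2K.
- A color that is not heavy is *light* if it occurs in some configuration of level at most j, in any region. Let Λ be the set of light colors.
- All remaining colors are *rare*.

A color that is not heavy is missing from some configuration of ℛ, so its lower bound is zero. If h is light, then a fair set of size less than 2^{j+1} contains a point of color h. Since α_h = 0, this gives

β_h > 2^{−j−1} and 1 − Σ_{h'} α_{h'} > 2^{−j−1}. (2)

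If h is rare, all its points have level above j. Then h does not occur in ℛ, and G_h is an integer by Lemma 2.

Apply Lemma 1 to the matrix of coverages, with a row for each point and a column for each region. The laminar family of a region consists of the individual colors, the union of its light colors, and C. This assigns each point to a region that covers it. An isolated region receives a fair set, with count vector G. Any other region receives a set whose count vector c satisfies

|c_h − G_h| < 1 for all h, |c(Λ) − G(Λ)| < 1, and | |c| − |G| | < 1. (3)

In particular, c_h = G_h for rare h.

### 4.2 Splitting a Region

The next lemma chooses the sizes of the pieces. Its proof uses a pessimistic estimator [Raghavan, 1988].

**Lemma 3.** *Given at most m rational numbers in [K, n], we can find t_1, …, t_T ∈ [1/(4T), 1/(2T)] in polynomial time with the following property. If ν is one of the given numbers and s is an integer within 3 of νΣ_i t_i, then s = s_1 + … + s_T for nonnegative integers s_i with |s_i − t_iν| ≤ λ.*

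*Proof.* The function ψ(x) = ⌊x + λ⌋ − x has period 1, takes values in [−1/2, 1], and has mean ε. Its integral over an interval of length b is therefore at least εb − 1. As t ranges over I = [1/(4T), 1/(2T)], the number ±tν ranges over an interval of length at least K/(4T) ≥ 2/ε. So ψ(±tν) has mean at least ε/2 on I.

Let γ = ε/4, and define

Φ_i = Σ_ν Σ_{σ=±1} Π_{i'≤i} (1 − γψ(σt_{i'}ν)).

Choose t_1, t_2, … in turn, with t_i minimizing Φ_i. As a function of t_i, the quantity Φ_i is piecewise linear and lower semicontinuous. Its minimum is thus attained at one of polynomially many breakpoints or endpoints. Averaging gives Φ_i ≤ (1 − γε/2)Φ_{i−1}, and hence Φ_T ≤ 2m·exp(−γεT/2).

Each product is at most Φ_T, and 1 − u ≥ exp(−u − u²) for |u| ≤ 1/2. For every ν and σ, it follows that

Σ_i ψ(σt_iν) ≥ εT/2 − γT − ln(2m)/γ ≥ 4 ln(2m)/ε > 3.

Therefore Σ_i ⌈t_iν − λ⌉ ≤ s ≤ Σ_i ⌊t_iν + λ⌋. Each window [t_iν − λ, t_iν + λ] contains an integer, and contains no negative integer. Start from the lowest integer in every window, and raise the values until they sum to s. □

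**Lemma 4.** *For a region with a reservoir, we can write c = x⁰ + … + x^T in polynomial time, where each xⁱ is a nonnegative integer vector with ‖xⁱ − zⁱ‖_∞ ≤ λ for some fair vector zⁱ.*

*Proof.* Let ℛ_Λ consist of the configurations of ℛ that contain a light color. We define a family ℛ′ and a collection of *classes* of colors.

- *Case A: y(ℛ_Λ) ≥ K.* Let ℛ′ = ℛ. Each heavy color is a class, and Λ is one more class.
- *Case B: y(ℛ_Λ) < K.* Let ℛ′ = ℛ ∖ ℛ_Λ. Each heavy color is a class.

Let F = Σ_{X∈ℛ′} y_X χ(X). In both cases, F(H) ≥ K for every class H, and |F| ≥ 63K·2^j. A light color h has F_h ≤ 2K·β_h·2^{j+1}. Together with (2), this gives

β_h|F| ≥ 31K and F_h ≤ β_h|F|/8 for h ∈ Λ. (4)

*Step 1: fair pieces.* Apply Lemma 3 to the numbers F(H), and let t = Σ_i t_i ≤ 1/2. Set zⁱ = t_iF for i ≥ 1, and z⁰ = G − tF. These vectors are fair, and so is z⁰ − F/2 = (G − F) + (1/2 − t)F. Hence z⁰ has at least as much slack as F/2 in every fairness inequality. For h ∈ Λ, we obtain

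β_h|z⁰| ≥ z⁰_h + (β_h|F| − F_h)/2 ≥ G_h + β_h|F|/2 − F_h ≥ c_h + 1. (5)

The later steps modify the vectors zⁱ, but preserve their sizes and their fairness.

*Step 2: light colors in Case B.* Here F is supported on the heavy colors, and we put all light points in x⁰. Let θ = c(Λ) − G(Λ), so |θ| < 1. Replace z⁰_h by c_h for every light h, which (5) permits. To preserve the size, we change the heavy coordinates by a total of −θ, all in the same direction. We check that their bounds leave enough room.

If θ > 0, then a light color exists and (2) applies. The heavy coordinates have total slack at least (1 − Σ_h α_h)|F|/2 ≥ 1 above their lower bounds.

If θ < 0, note that the upper bounds of the heavy colors sum to at least 1, because F is fair and nonzero. The total slack of the heavy coordinates below their upper bounds is therefore at least the original non-heavy mass of z⁰. That mass is at least G(Λ) ≥ −θ.

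In either case, each heavy coordinate changes by less than 1.

*Step 3: counts of the classes.* Put all rare points in x⁰, which causes no error. For each class H, let x⁰(H) be an integer nearest to z⁰(H). By (3) and Step 2, the integer c(H) − x⁰(H) is within 1 + 1 + 1/2 of tF(H). Lemma 3 splits it into nonnegative integers xⁱ(H) with |xⁱ(H) − zⁱ(H)| ≤ λ. This finishes Case B.

*Step 4: light colors in Case A.* The totals xⁱ(Λ) are now fixed, and we must choose their colors. For h ∈ Λ, let q_h = min{c_h, F_h + 1}. Then q_h ≥ F_h + c_h − G_h, so q(Λ) ≥ F(Λ) − 1. Since F(Λ) ≥ 16T, every i ≥ 1 satisfies

xⁱ(Λ) ≤ F(Λ)/(2T) + 1 ≤ q(Λ)/T.

Give each piece i ≥ 1 the fractional amount xⁱ(Λ)q_h/q(Λ) of color h. These amounts sum to at most q_h ≤ c_h, and piece 0 receives the rest. Use Lemma 1 to round the amounts, preserving the total of each color and of each piece. For i ≥ 1, (4) gives

xⁱ_h + 1 ≤ (F_h + 1 + 2T)/T ≤ β_h|F|/(4T) ≤ β_h|zⁱ|.

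By (5), we also have x⁰_h + 1 ≤ β_h|z⁰|.

Replace the light coordinates of each zⁱ by those of xⁱ. Then restore the old total zⁱ(Λ) by changing one light coordinate by at most λ. If a decrease is needed, then xⁱ(Λ) > 0, and we choose a coordinate that is at least 1. The new vector is fair, since light colors have lower bound zero and we left a unit of room under each upper bound. It is within λ of xⁱ in every coordinate. □

### 4.3 The Algorithm

**Algorithm 1: GF-k-CEN with violation 1/2 + ε**

1. Solve (1) for the smallest feasible radius τ.
2. Form the regions by Lemma 2, and assign the points to them by Lemma 1.
3. Make one cluster from each isolated region, and split every other region by Lemma 4.
4. In each nonempty cluster, choose any of its own points as the center.

*Proof of Theorem 1.* An isolated region has mass at least 1 and gives one fair cluster. Any other region has mass at least R ≥ T + 1 and gives at most T + 1 clusters, each with violation at most λ. By (1), there are at most k clusters. Their centers are distinct because the clusters are disjoint. Each cluster has diameter at most 100RJτ = O(ε⁻³ log m log n)τ_f. □

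*Proof of Theorem 3.* Before choosing the centers, we redistribute the free points within each region that was split. The free color is heavy, since every configuration contains it. Let b be the number of classes, so 1 ≤ b ≤ |F|/K. Every piece has |zⁱ| ≥ |F|/(4T), which gives ε|zⁱ| ≥ 2|F|/K ≥ b + 1. The number of non-free points in piece i is therefore at most

(1 − ε)|zⁱ| + b ≤ |zⁱ| − 1.

Since Σ_i |zⁱ| = |G|, (3) lets us round the numbers |zⁱ| up or down to integers s_i with sum |c|. Keep the non-free points in place, and fill piece i to size s_i with free points. For every other color h,

α_h(s_i − 1) − λ ≤ xⁱ_h ≤ β_h(s_i + 1) + λ.

So the quota violation is at most λ + β_max. □

## 5 Lower Bounds below One Half

Fix λ < 1/2, which we may take to be rational, and let δ = (1/2 − λ)/3. Hidden constants in this section depend on λ. We write ‖x‖ for the distance from a real number x to the nearest integer.

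### 5.1 Carry Systems

The following problem generalizes the recognition of intersection patterns [Chvátal, 1980].

**Definition 3** (carry system). *A carry system with r coordinates and arity a ≥ 2 consists of an integer w_u for each u ∈ {1, …, r}, a family 𝒜 of coordinate sets with sizes between 2 and a, and an integer w_A for each A ∈ 𝒜. A solution is a finite list of vectors b^j ∈ {0,1}^r such that*

Σ_j b^j_u = w_u for all u, and Σ_j ⌊b^j(A)/2⌋ = w_A for all A ∈ 𝒜.

Given an integer κ, call a system *positive* if it has a solution with κ vectors, and *negative* if it has no solution of any length.

We reduce from two problems. Deciding whether the edges of a tripartite graph can be partitioned into triangles is NP-complete [Colbourn, 1984]. Under ETH, there is a constant c > 0 such that 1-in-3-SAT with N variables cannot be solved in time O(2^{cN}). The latter follows from sparsification [Impagliazzo *et al.*, 2001] and the linear-size reduction from 3-SAT [Schaefer, 1978].

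**Lemma 5.** *There are polynomial-time reductions, mapping yes-instances to positive systems and no-instances to negative systems,*

*(a) from triangle partition on N vertices, with a ≤ r = O(log N) and κ ≤ N²;*

*(b) for each fixed integer g ≥ 1, from 1-in-3-SAT with N variables, with a = 6, κ = 6g and r = 3⌈N/g⌉ + 6g.*

*Proof.* (a) We may assume that every vertex has equally many neighbors in the two other parts, since otherwise the answer is no. Give each part its own block of O(log N) coordinates, and label its vertices by distinct nonzero bit strings in that block. Represent an edge or a triangle by the labels of its vertices.

For each pair of parts, prescribe w_u and w_A, for all u and A within their two blocks, to be the values attained by the list of edges between these parts. Values within a single block are prescribed twice, and they agree by the degree condition. Let κ be one third of the number of edges. A triangle partition is then a solution with κ vectors.

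Conversely, take any solution and fix two blocks. For A within them, the number of vectors with b(A) odd is Σ_{u∈A} w_u − 2w_A, where w_A = 0 if |A| ≤ 1. The edge list has the same counts. After padding with zero vectors to equal lengths, the projected solution and the edge list have the same Fourier coefficients Σ_j (−1)^{b^j(A)}. They are therefore equal as multisets. So every nonzero projection is an edge, and every edge occurs once. A nonzero vector of the solution must then be nonzero in all three blocks, and it represents a triangle. These triangles partition the edges.

(b) Add unused variables so that g divides N. Make three tables, each with N/g rows and 2g columns. Each table lists all 2N literals, with both literals of a variable in the same row. Introduce a coordinate for every row and every column of every table. Set w_u = g for rows and w_u = 1 for columns. Set w_A = 0 for every pair A of coordinates from different tables.

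A *requirement* is one of the following sets of cells:

- a variable in one table, together with its negation in another table;
- the three literals of a clause, with the i-th literal taken from table i.

For each requirement, let A consist of the rows and columns of its cells, and set w_A = 1.

Given a satisfying assignment, take one vector for each column. It has a 1 at that column and at each row that meets the column in a true literal. These 6g vectors form a solution.

Conversely, in any solution each vector is supported within one table, and each column coordinate is 1 in exactly one vector. Mark a cell if the vector of its column has a 1 at its row. The equation w_A = 1 then says that exactly one cell of the requirement is marked. Since there are three tables, the requirements of the first kind make the marks describe the same truth assignment in all of them. Those of the second kind give every clause exactly one true literal. □

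### 5.2 From Carry Systems to the Line

Let P be the product of the odd positive integers up to 1/δ. We need a standard consequence of Dirichlet's approximation theorem.

**Lemma 6.** *Let Q ≥ 2/δ be an integer. If ‖iθ‖ ≤ 1/2 − δ for i = 1, …, Q, then ‖Pθ‖ ≤ P/Q.*

*Proof.* Choose coprime integers p and q with 1 ≤ q ≤ Q and |qθ − p| < 1/Q. Choose i ∈ {1, …, q} with ip ≡ ⌊q/2⌋ (mod q). Then

⌊q/2⌋/q < ‖iθ‖ + 1/Q ≤ 1/2 − δ/2.

So q is odd and q < 1/δ. Hence q divides P, and ‖Pθ‖ ≤ (P/q)|qθ − p| ≤ P/Q. □

**Lemma 7.** *Given a carry system and positive integers κ and L, we can either determine that the system is not positive, or construct an integer W and a feasible instance on the line with k = κL and n ≤ Lκ³a^{O(r)}. The time is polynomial in this bound and the size of the system. The instance has the following properties.*

1. *If the system is positive, some fair solution has at most W points at distance 1 from their centers, and all others at distance 0.*
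2. *If the system is negative, every clustering with violation or quota violation at most λ has more than W points at distance at least L/2 from their centers. This holds for any number of centers, placed anywhere on the line.*

*Proof.* Let Q = ⌈aP/δ⌉ and D = 2⌈Q/δ⌉, so D = O(a).

*Colors.* There is one free color. Every other color h has a *frequency* v_h and a *tolerance* σ_h.

| Color | Range | v_h | σ_h |
|---|---|---|---|
| Guard (i, u) | 1 ≤ i ≤ Q, 1 ≤ u ≤ r | 2iD^u | δ |
| Test A | A ∈ 𝒜, or A a singleton | PΣ_{u∈A} D^u | 1/2 + δ |

Let V be the sum of all frequencies, and set

M = 2D^rV, W = (k + 1)κM, B = ⌈5W/δ⌉.

Then M = a^{O(r)}. A non-free color h has bounds

α_h = (v_h − σ_h/B)/M and β_h = v_h/M.

These upper bounds sum to 1/(2D^r). A *packet* consists of v_h points of each non-free color h and M − V free points. It is fair, and we denote its count vector by v.

*Encoding.* For an integer vector b, define the linear functions

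ξ(b) = Σ_u b_u/(2D^u) and N_u(b) = Σ_{u'≤u} b_{u'}D^{u−u'}.

Since D is even and P is odd, PN_u(b) ≡ b_u (mod 2). For b ∈ {0,1}^r, we have ξ(b) ≤ 1/D and

0 ≤ D^u ξ(b) − N_u(b)/2 ≤ 1/D. (6)

Let w = (w_1, …, w_r). Define an integer *surplus* vector e by

e_{(i,u)} = iN_u(w), e_{\{u\}} = (PN_u(w) − w_u)/2, e_A = w_A + Σ_{u∈A} e_{\{u\}} for A ∈ 𝒜.

Choose its free coordinate so that |e| = Mξ(w).

*Points.* Place κ packets at each of the sites 1, …, k, and add the surplus at site 1. These are the *mobile* points. At each of the sites L, 2L, …, κL, also place a *depot* of B packets.

If 0 ≤ e ≤ κv fails, or if the whole point set is not fair, report that the system is not positive. The proof of Property 1 shows that this report is correct. Otherwise the instance is feasible, there are at most W mobile points, and n ≤ W + κBM ≤ Lκ³a^{O(r)}.

*Property 1.* Let b¹, …, b^κ be a solution, and write ξ_j = ξ(b^j). Set e^j_h = ⌊v_hξ_j⌋ for each non-free color, and choose the free coordinate so that |e^j| = Mξ_j. Then 0 ≤ e^j ≤ v, because ξ_j ≤ 1/2 and M ≥ 2V.

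By (6) and the choice of D, the number v_hξ_j exceeds iN_u(b^j) by between 0 and δ when h is the guard (i, u). It exceeds PΣ_{u∈A} N_u(b^j)/2 by between 0 and δ when h is the test A. So its fractional part is at most σ_h, and

e^j_{(i,u)} = iN_u(b^j), e^j_A = Σ_{u∈A} (PN_u(b^j) − b^j_u)/2 + ⌊b^j(A)/2⌋.

By linearity and the equations of the system, Σ_j e^j = e. In particular, 0 ≤ e ≤ κv.

Open a center at every site. Each site s sends some of its own mobile points to site s + 1, with count vector Σ_{j: jL>s} e^j ≤ κv. All other points stay where they are. A site without a depot ends with count vector κv, which is fair. Site jL ends with (B + κ)v + e^j. This cluster has size tM, where t = B + κ + ξ_j ≥ B, and it contains ⌊v_ht⌋ points of each non-free color h. That count lies between v_ht − σ_ht/B and v_ht, so the cluster is fair. The whole point set is fair as well, being a union of fair clusters.

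*Property 2.* Suppose that such a clustering has at most W points at distance L/2 or more from their centers. We construct a solution of the system.

Consider one cluster, with count vector x. Under either notion of violation, there is a real t ≥ 0 with

−σ_ht/B − λ ≤ x_h − v_ht ≤ λ for every non-free h. (7)

Indeed, take t = |z|/M for a fair vector z within λ of x, or t = |x|/M for quota violation.

The center is closer than L/2 to at most one depot, so x_h ≤ Bv_h + 2W. Since σ_h ≤ 1 ≤ v_h, (7) gives t(1 − 1/B) ≤ B + 3W. The choice of B then yields t ≤ (1 + δ)B. Substituting this in (7), we obtain

|x_h − v_ht| ≤ 1/2 − δ for guards, (8)

−1 + δ ≤ x_h − v_ht ≤ 1/2 − 3δ for tests. (9)

By (8), Lemma 6 applies to θ = 2D^ut. So 2PD^ut is within P/Q ≤ δ/a of an integer n_u. Applied to the guard (P, u), inequality (8) gives x_{(P,u)} = n_u.

For a test A, the number v_At is within δ/2 of Σ_{u∈A} n_u/2. By (9), the difference x_A − Σ_{u∈A} n_u/2 lies strictly between −1 and 1/2. Hence x_A = ⌊Σ_{u∈A} n_u/2⌋.

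Define the bit vector of the cluster by b_u = n_u mod 2. We have the exact identities

x_{(P,u)} − 2x_{\{u\}} = b_u and x_A − Σ_{u∈A} x_{\{u\}} = ⌊b(A)/2⌋.

The left sides are linear in x and vanish on v. On e, they equal w_u and w_A, respectively. The count vectors of all clusters sum to e plus a multiple of v. Summing the identities over the clusters therefore shows that their bit vectors solve the system. □

*Proof of Theorem 2.* Measure cost by the ℓ_p norm of the assignment distances. Here p = ∞ gives k-center, p = 1 gives k-median, and p = 2 gives the square root of k-means. By Lemma 7, a positive system gives optimal fair cost at most W^{1/p}. A negative system forces cost at least W^{1/p}L/2, even with violation or quota violation λ. An algorithm with ratio at most L/3 distinguishes the two cases. This remains true if coincident points are separated by a sufficiently small perturbation.

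(a) Use Lemma 5(a). Then n ≤ LZ for a bound Z = N^{O(log log N)} that is independent of L. With L = ⌈(3Z)^{1/ε}⌉, we have n^{1−ε} ≤ L/3. A polynomial-time n^{1−ε}-approximation would thus decide triangle partition in time N^{O(log log N)}.

(b) Suppose that an algorithm has ratio ρ(k) = o(k) and running time f(k)n^{O(1)}. Fix g and use Lemma 5(b). Choose a constant L with ρ(6gL) ≤ L/3. Then k is a constant, and n ≤ c_g·2^{O(N/g)} for a constant c_g. The constant in the exponent does not depend on g. We can therefore solve 1-in-3-SAT in time 2^{O(N/g)}·poly(N) for every fixed g, which contradicts ETH. □

## 6 Conclusions

Under the stated complexity assumptions, the polynomial-time approximability of GF-k-CEN changes from nearly linear to polylogarithmic as the violation passes half a point per color. In particular, the violation in the scheme of [Wu *et al.*, 2026] cannot be reduced below one half, even on the line and with ratio o(k) in place of 1 + ε.

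We have not settled violation exactly 1/2, nor whether a constant ratio is possible between 1/2 and 1. For quota violation with unrestricted bounds, we prove only the lower bound. Our splitting method cannot close that case. With three colors whose shares must all equal 1/3, every cluster with quota violation below 2/3 is exactly fair, so it can absorb no error.
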